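# The Cost of One Incomplete Layer in Policy Learning with μ-Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning with an exploratory reset distribution $\mu$. Polynomially many samples suffice when the policy class is *complete*, that is, closed under greedy improvement. Krishnamurthy, Li and Sekhari [KLS25] showed that without completeness the cost can be exponential in the horizon $H$, and Li [Li26] extended this to realizable classes. Both constructions are incomplete at $\Omega(H)$ layers. We ask what happens when only $m$ layers are incomplete, and show the following.

1. Under all-policy concentrability, a single incomplete layer forces $2^{\Omega(H)}$ episodes. This holds with concentrability $4$ and a realizable class, against randomized improper learners.
2. Under pushforward concentrability $C$, agnostic learning to a small accuracy $\varepsilon$ requires $\min\{(1/\varepsilon)^{\Omega(mC)},2^{\Omega(H)}\}$ episodes, already in Block MDPs with two actions.
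3. The second bound is tight up to constants in the exponent. A new algorithm attains it in every two-action MDP, with no latent structure.

## 1 Introduction

A policy learning algorithm receives a class $\Pi$ and must find a policy that competes with its best member. In the $\mu$-reset model [KL02], it may start episodes from a distribution that covers the reachable states. The standard method is Policy Search by Dynamic Programming (PSDP) [BKSN03], which fits one layer at a time from the end of the horizon. Its guarantee assumes *policy completeness*: at every layer, $\Pi$ contains a greedy response to each of its own continuations.

This assumption cannot simply be dropped. Theorem 3 of [KLS25] gives a $2^{\Omega(H)}$ lower bound for agnostic learning. Li [Li26] obtained the same bound for realizable classes under all-policy concentrability. He also showed that the realizable rate is $\exp(\Theta(\sqrt H))$ under pushforward concentrability.

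The two $2^{\Omega(H)}$ bounds share a mechanism. They hide each symbol of a combination lock by pairing a state that prefers it with an indistinguishable state that prefers the opposite action. Every hidden symbol therefore costs one incomplete layer. This suggests that $m$ incomplete layers should cost about $2^m$, the price of guessing the actions there. If so, a class that is complete except at its final decision would be easy to learn.

We show that this is false and determine the true cost (Table 1).

1. Under all-policy concentrability, one incomplete layer can hide a lock of length $\Omega(H)$ whose own layers are all exactly complete (Theorem 1). Thus the lower bounds of [KLS25, Li26] hold with the smallest possible number of incomplete layers. We also find the exact exponent for each position of that layer.
2. Under pushforward concentrability $C$, one incomplete layer can hide $\Omega(C\log(1/\varepsilon))$ symbols (Theorem 2). These instances are learnable with polynomially many samples once a local simulator is added [KLS25, Theorem 4]. One incomplete layer therefore separates the two access models exponentially.
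3. One incomplete layer cannot hide more than this (Theorem 3). For fixed $m$, $C$ and number of actions, agnostic learning is polynomial in all other parameters.

| | All-policy concentrability $C$ | Pushforward concentrability $C$ |
|---|---|---|
| Complete ($m=0$) | polynomial (PSDP) | polynomial (PSDP) |
| Realizable, $m\ge1$ | $2^{\Theta(H)}$ (Theorem 1) | at most $C^{O(m)}$ (Proposition 2) |
| Agnostic, $m\ge1$ | $2^{\Theta(H)}$ (Theorem 1) | $\min\{(1/\varepsilon)^{\Theta(mC)},2^{\Theta(H)}\}$ (Corollary 1) |

**Table 1.** Episodes needed with two actions and at most $m$ incomplete layers, omitting polynomial factors.

**Paper Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 explains the lower bounds, Section 5 presents the algorithm, and Section 6 lists open problems. The appendices contain full proofs.

## 2 Preliminaries

### 2.1 Markov Decision Process

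An MDP has finite layers of states $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A\ge2$, transitions $P$, mean rewards $R$, and an initial law $d_1$. Rewards are nonnegative and sum to at most $1$ along every trajectory. We write $V_h^\pi$, $Q_h^\pi$ and $d_h^\pi$ for the value functions and state law of $\pi$, and $V^\pi$ for its value from $d_1$.

In a *Block MDP*, transitions and rewards depend only on a latent state. The learner sees a random observation emitted by that state, and different latent states have disjoint emission supports.

The class $\Pi=\Pi_1\times\dots\times\Pi_H$ is a finite product of sets of deterministic decision rules. This is the natural setting for PSDP, which concatenates rules across layers. Subscripts such as $\pi_F$ and $\Pi_F$ denote restriction to a set $F$ of layers. The class is *realizable* if it contains a policy $\pi^\star$ that is optimal at every state.

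### 2.2 Interaction Model and Sample Complexity

In each episode the learner draws a starting state from $d_1$ or from one of $\mu_1,\dots,\mu_H$, and acts until layer $H$. It may randomize, and it may output any randomized Markov policy $\hat\pi$. Its loss is
$$\mathrm{Gap}(\hat\pi)=\max_{\pi\in\Pi}V^\pi-V^{\hat\pi}.$$

We use two measures of coverage.

- The *all-policy concentrability* $C_{\rm all}$ is the maximum of $\|d_h^\pi/\mu_h\|_\infty$ over all layers and all Markov policies.
- The *pushforward concentrability* $C_{\rm push}$ [XJ21] is the maximum of $\|d_1/\mu_1\|_\infty$ and of $\|P(\cdot\mid x,a)/\mu_{h+1}\|_\infty$ over $h<H$, $x\in\mathcal X_h$ and $a\in\mathcal A$.

Always $C_{\rm all}\le C_{\rm push}$.

### 2.3 Completeness and PSDP

We apply Definition 2 of [KLS25] one layer at a time.

**Definition 1 (Complete Layer).** Layer $h$ is *complete* if for every $\pi\in\Pi$, some $\pi_h'\in\Pi_h$ satisfies $\pi_h'(x)\in\arg\max_aQ_h^\pi(x,a)$ for all $x\in\mathcal X_h$. The *completeness error* of layer $h$ is
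$$\eta_h=\max_{\pi\in\Pi}\ \min_{\pi'_h\in\Pi_h}\ \mathbb E_{\mu_h}\Big[\max_aQ_h^\pi(x,a)-Q_h^\pi(x,\pi_h'(x))\Big].$$

Define the *defect* of $\pi\in\Pi$ at layer $h$ by
$$D_h(\pi)=\max_{\pi_h'\in\Pi_h}\mathbb E_{\mu_h}\big[Q_h^\pi(x,\pi_h'(x))-V_h^\pi(x)\big].$$
At a complete layer, the defect is the mean of a nonnegative function:
$$D_h(\pi)=\mathbb E_{\mu_h}\Big[\max_aQ_h^\pi(x,a)-V_h^\pi(x)\Big].\tag{1}$$

PSDP at accuracy $\alpha$ chooses $\hat\pi_H,\dots,\hat\pi_1$ in turn so that $D_h(\hat\pi)\le\alpha$. It succeeds with probability $1-\delta$ using $O(A\alpha^{-2}\log(2H|\Pi|/\delta))$ episodes per layer. Its gap is then at most $C_{\rm all}\sum_h(\eta_h+\alpha)$; see [KLS25, Appendix B].

## 3 Technical Overview of Results

### 3.1 Question 1: Can the learner afford one incomplete layer?

Suppose only layer $j$ is incomplete. For any fixed rule in $\Pi_j$, PSDP optimizes all the other layers. For any fixed choice of the other layers, importance sampling optimizes over $\Pi_j$. The question is whether the two can be optimized jointly.

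#### ▶ Result 1: One Incomplete Layer Is Exponentially Hard

**Theorem 1.** *Fix $A\ge2$, $C\ge4$, $0<\eta\le1/(4C)$ and $2\le j\le H$. Let $q=\lfloor1/(2C\eta)\rfloor$ and $k=j-1$. There are a class with $|\Pi|\le A^{2H}$ and a finite family of instances $(M,\mu)$ in which*

- *(A) $C_{\rm all}\le C$, and*
- *(B) every layer other than $j$ is complete, and $\eta_j\le\eta$,*

*such that every learner using $1\le n\le A^k$ episodes has, on some instance,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ \ge\ \Big(1-\frac1q\Big)\Big(1-\frac{5n}{A^k}\Big)\,C\eta.$$
*If $j<H$, the same holds with $k=\min\{j-1,H-j\}$ and with $\Pi$ realizable in every instance.*

For $C=4$ and $\eta=1/16$, an expected gap below $1/16$ requires more than $A^k/10$ episodes. One can take $k=H-1$ in the agnostic case and $k=\lceil H/2\rceil-1$ in the realizable case. As $C\eta\to0$, the theorem also shows that the loss $C\eta$ of PSDP is optimal, including its leading constant, among learners using $o(A^k)$ episodes.

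The exponent $k$ is correct for every position $j$.

**Proposition 1.** *Suppose $C_{\rm all}\le C$ and only a known layer $j$ is incomplete. Then $O(A^{k+1}C^2H^3\varepsilon^{-2}\log(2H|\Pi|/\delta))$ episodes give gap at most $\varepsilon$ with probability $1-\delta$. Here $k=j-1$ in general, and $k=\min\{j-1,H-j\}$ for realizable classes.*

### 3.2 Question 2: Does stronger coverage limit the damage?

Theorem 1 uses uncovered states that remember a long sequence of actions. Pushforward concentrability excludes such states. Combined with realizability, it makes a constant number of incomplete layers harmless, by a small refinement of [KLS25, Theorem 6].

**Proposition 2.** *Suppose $\Pi$ is realizable, $C_{\rm push}\le C$, and at most $m$ layers are incomplete. Then PSDP at accuracy $\varepsilon/(HC^{m+1})$ has gap at most $\varepsilon$.*

Without realizability, $C$ moves from the base into the exponent.

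#### ▶ Result 2: Lower Bound under Pushforward Concentrability

**Theorem 2.** *Let $m,K,t\ge1$ be integers and let $H\ge m(Kt+1)$. There are a class with $|\Pi|\le4^H$, a reset distribution $\mu$, and a finite family of two-action Block MDPs in which*

- *(A) $C_{\rm push}\le2K+5$,*
- *(B) all layers outside a fixed set of $m$ layers are complete, and*
- *(C) each layer has at most $4K3^t+5$ latent states,*

*such that every learner using $1\le n\le2^{mKt}/16$ episodes has, on some instance,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{9^{-t}}{64\,mK}.$$

For example, take $m=t=1$ and $K=H-1$. Only the last layer is incomplete, and both $C_{\rm push}$ and the number of latent states per layer are $O(H)$. Yet accuracy of order $1/H$ costs $\Omega(2^H)$ episodes.

#### ▶ Result 3: A Matching Upper Bound

**Theorem 3.** *Suppose $C_{\rm push}\le C$ and at most $m\ge1$ layers are incomplete. For $\varepsilon,\delta\in(0,1)$, there is a learner that returns $\hat\pi\in\Pi$ with gap at most $\varepsilon$, with probability $1-\delta$, using*
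$$(2CH/\varepsilon)^{O(mCA)}\,\log(2|\Pi|/\delta)\quad\text{episodes.}$$

**Corollary 1.** *Let $A=2$, $C\ge7$, $1\le m\le H$ and $2^{-H}\le\varepsilon\le H^{-3}$, with $H$ sufficiently large. Let $n^\star$ be the least number of episodes that guarantees expected gap at most $\varepsilon$ whenever $|\Pi|\le4^H$, $C_{\rm push}\le C$, and at most $m$ layers are incomplete. Then*
$$\log n^\star=\Theta\big(\min\{H,\ mC\log(1/\varepsilon)\}\big).$$

## 4 Main Ideas for Lower Bounds

To hide a lock from resets, the gain from a correct symbol must be cancelled by a loss at other states. Completeness requires those states to agree on a best action. We reconcile these demands by letting the incomplete layer *dictate* the greedy actions before it.

Each rule at that layer announces a word $\theta$. Under that continuation, playing $\theta$ is greedy at every state of the lock, whether or not $\theta$ is the true key $\theta^\star$. Greedy improvement thus confirms every guess.

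**Construction for Theorem 1.** The rule at layer $j$ announces $\theta$ through a random hash. A *real* state earns a bonus if the actions spell $\theta$ and $\theta=\theta^\star$. An unreachable *shadow* state earns a bonus if the actions spell $\theta$ and $\theta\ne\theta^\star$. Both weakly prefer to follow $\theta$.

A reset mixes the two states so that the total bonus only tests whether the actions spell $\theta$. That test does not involve $\theta^\star$. Episodes from $d_1$ never meet a shadow, so only the true key earns a bonus there.

**Construction for Theorem 2.** Now the states cannot remember whole words. We instead encode $t$ actions $a_i\in\{\pm1\}$ in the *mean* of one hidden bit:
$$v_0=0,\qquad v_i=a_i\,\frac{2+v_{i-1}}3.\tag{2}$$
The incomplete layer asks the policy to report this mean and pays it by a proper scoring rule. Small earlier rewards make all $2^t$ words equally valuable when reported truthfully.

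The possible means form a finite stage of a Cantor set. As a result, each permitted report creates a preference of order at least $9^{-t}$ at each of the $t$ layers, whatever is played afterwards. A lock with a smaller reward can run over the same layers without changing any greedy action. Storing one of $K$ such bits costs $O(K)$ in pushforward concentrability, so each incomplete layer hides $Kt$ symbols.

## 5 ListPSDP: Algorithm and Main Upper Bound

Let $J$ be a set of $m$ layers containing the incomplete ones. We take $J$ as known here and remove this assumption in Appendix D.

### 5.1 Algorithm Overview

Running PSDP separately for every $\theta\in\Pi_J$ would be too expensive. Algorithm 1 reuses each run for many values of $\theta$. It leaves a set $F$ of layers free and evaluates all choices on those layers by importance sampling. Set
$$\alpha=\frac{\varepsilon}{12C^3H^3},\qquad \ell=\Big\lceil\log_2\frac{\sqrt C}{\alpha}\Big\rceil,\qquad F=\{h\in[H]:J\cap[h,h+\ell]\ne\emptyset\}.$$

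Given a list $\mathcal L\subseteq\Pi_{F^c}$, call $\theta\in\Pi_J$ *certified* if some $\pi\in\Pi$ satisfies
$$\pi_J=\theta,\qquad\pi_{F^c}\in\mathcal L,\qquad\widehat D_h(\pi)\le9C^2H^2\alpha\ \text{ for all }h\notin J.$$

> **Algorithm 1 (ListPSDP).**
> 1. Set $\mathcal L=\emptyset$.
> 2. While some $\theta\in\Pi_J$ is uncertified:
>    - Run PSDP at accuracy $\alpha$ with the layers in $J$ fixed to $\theta$.
>    - Let $\rho$ be the restriction of its output to $F^c$, and add $\rho$ to $\mathcal L$.
>    - For all $\pi\in\Pi$ with $\pi_{F^c}=\rho$, compute $\alpha$-accurate estimates $\widehat V^\pi$ and $\widehat D_h(\pi)$, $h\notin J$.
> 3. Return the evaluated policy with the largest $\widehat V^\pi$.

### 5.2 Why the List Stays Short

Let $Q^\theta$ and $V^\theta$ be the optimal value functions when the layers in $J$ are forced to follow $\theta$.

**Lemma 1 (Few Value Functions).** *The set $\Pi_J$ can be partitioned into at most $N_{\rm cell}=e^{18CA\ell m}$ cells so that $\|Q_h^\theta-Q_h^{\theta'}\|_\infty\le\alpha$ whenever $h\notin F$ and $\theta,\theta'$ share a cell.*

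The reason is that the transition operator shrinks all but $O(CA)$ directions by a constant factor. Each optimal backup therefore halves the radius of a cover while multiplying its size by $e^{O(CA)}$. Every layer outside $F$ is separated from the next incomplete layer by at least $\ell$ such backups.

The learner cannot see the cells, and it does not need to. We show that a run of PSDP for one member of a cell certifies every member.

## 6 Discussion

Under all-policy concentrability, the guarantee of PSDP does not survive the loss of completeness at even one layer. Under pushforward concentrability, the degree of the polynomial grows as $mC$. Three questions remain.

- *Mixtures.* Definition 1 concerns continuations in $\Pi$. Conservative Policy Iteration [KL02] uses mixtures, and our lock layers are not complete for those. Is one incomplete layer still hard under that stronger assumption?
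- *Realizable classes.* Proposition 2 is not tight for large $m$, by the $\exp(O(\sqrt H))$ bound of [Li26]. What is the joint dependence on $m$, $C$ and $H$?
- *Many actions.* We do not know whether the factor $A$ in the exponent of Theorem 3 is needed.

## Appendix A: Additional Related Works

**Lower Bounds with Resets.** The closest works are [KLS25] and [Li26], whose lower bounds are stated for proper deterministic learners. Hiding latent states behind a random decoder follows [SDMMS21, JLRSS23, KLS25]. Cancelling a signal with unreachable states comes from [KLS25] and is related to overcoverage in [FKSX22]. We obtain realizability in Theorem 1 by Li's device of giving unreachable states a second lock. The new ingredient is the use of one layer to dictate the greedy actions at many others.

**Components of the Constructions.** The hash in Theorem 1 is tabulation hashing [CW79]. The scoring rule in Theorem 2 is the mechanism of [BDM64]. Recursion (2) inverts a tent map. Iterated tent maps, and their relation to the square function, appear in work on deep networks [Tel16, Yar17].

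**Upper Bounds.** Trajectory importance sampling goes back to [KMN99], and [Li26] combines it with PSDP on blocks of layers. That pushforward coverage makes transitions approximately low-rank was shown in [AFJKM24]. Iterating a covering estimate, as in Lemma 1, is familiar from dimension bounds for attractors [MP76].

## Appendix B: Background and Additional Results for PSDP

We use the performance difference identity [KL02]:
$$V^{\pi'}-V^\pi=\sum_h\mathbb E^{\pi'}\big[Q_h^\pi(x_h,\pi'_h(x_h))-V_h^\pi(x_h)\big].\tag{3}$$
It also gives $Q^{\pi'}_h(x,a)-Q_h^\pi(x,a)$, if we condition on $(x_h,a_h)=(x,a)$ and sum over later layers.

**Lemma 2 (Importance Sampling).** *Fix $F\subseteq[H]$, $\rho\in\Pi_{F^c}$, and a starting law $\nu\in\{d_1,\mu_1,\dots,\mu_H\}$. With probability $1-\delta$, $O(A^{|F|}\alpha^{-2}\log(2|\Pi|/\delta))$ episodes estimate $\mathbb E_\nu V^\pi$ to within $\alpha\le1$ for all $\pi\in\Pi$ with $\pi_{F^c}=\rho$.*

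*Proof.* Discard from $F$ the layers before the start. Play uniformly on $F$ and follow $\rho$ elsewhere. Multiply the return by $A^{|F|}$ and by the indicator that the actions agree with $\pi$. This estimate is unbiased, and both its range and its second moment are at most $A^{|F|}$. Apply Bernstein's inequality and a union bound. ∎

**Proof of Proposition 1.** Let $\pi^\circ$ be best in $\Pi$ and put $\alpha=\varepsilon/(2CH)$. Run PSDP on layers $H,\dots,j+1$. By (1) and (3), following $\pi^\circ$ through layer $j$ and $\hat\pi$ afterwards loses at most $CH\alpha$. Lemma 2 with $F=[j]$ and $\nu=d_1$ finds an $\alpha$-optimal prefix for this suffix. The cost carries a factor $A^j$.

For realizable $\Pi$ there is a second option. Lemma 2 with $F=\{j,\dots,H\}$ finds a suffix with $\mathbb E_{\mu_j}[V_j^\star-V_j^{\hat\pi}]\le\alpha$, at a factor $A^{H-j+1}$. Run PSDP on the earlier layers. In (3) with $\pi'=\pi^\star$ and $\pi=\hat\pi$, each term with $h<j$ is at most $C\alpha$. The remaining terms sum to $\mathbb E^{\pi^\star}[V_j^\star-V_j^{\hat\pi}]$. This is at most $C\alpha$, because the integrand is nonnegative. ∎

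**Proof of Proposition 2.** Let $e_h=\|Q_h^\star-Q_h^{\hat\pi}\|_\infty$ and $e_0=V^\star-V^{\hat\pi}$. Then $e_H=0$.

Pointwise, $V_h^\star-V_h^{\hat\pi}\le e_h+(\max_aQ_h^{\hat\pi}-V_h^{\hat\pi})$. At a complete layer, (1) therefore gives $e_{h-1}\le e_h+C\alpha$.

At any layer, $\pi_h^\star\in\Pi_h$ gives $\mathbb E_{\mu_h}[V_h^\star-V_h^{\hat\pi}]\le e_h+\alpha$. The integrand is nonnegative, so $e_{h-1}\le Ce_h+C\alpha$. We need this second inequality at most $m$ times, and hence $e_0\le HC^{m+1}\alpha$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Lower Bound Preliminaries

A *template* is a finite MDP with reset laws $\nu_h$ whose states are pairs $(o,s)$. The *public* part $o$ includes the layer, and $s$ is *hidden*. A *blind* learner sees only public parts and rewards. All our policy classes read only $o$.

To *mask* a template, take a set $T_o$ of tags for each $o$. Partition it uniformly at random into sets $T_{o,s}$ of prescribed sizes, each at least $N$. State $(o,s)$ emits $o$ together with a uniform tag from $T_{o,s}$. This gives a Block MDP, and we let $\mu_h$ be the image of $\nu_h$ under the emission.

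Masking preserves the optimal value functions and those of the policies in $\Pi$. Any policy on tags induces a randomized policy on the template, and its occupancy is the image of that policy's occupancy. Hence completeness, completeness errors, realizability and both coverage coefficients are preserved.

**Lemma 3 (Masking).** *Fix a family of templates on a common state space. Let $\xi\in(0,1)$ and $N\ge H(n+1)^2/\xi$. For every learner using $n$ episodes there is a blind learner using $n+1$ episodes with the following properties.*

1. *It starts its last episode from $d_1$ and ignores that episode's rewards.*
2. *In each template, the expected return of that episode is within $\xi$ of $\mathbb E V^{\hat\pi}$, averaged over the masking.*

*Proof.* Let the learner run $\hat\pi$ for one more episode. Its expected return is $\mathbb E V^{\hat\pi}$.

Now change the emissions to draw tags without replacement. There are at most $H(n+1)$ draws, and each original draw is a repeat with probability at most $n/N$. The change therefore has total variation at most $\xi$.

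In the changed process, condition on the whole past and on the new state $(o,s)$. All partitions consistent with the past have equal likelihood. By symmetry, the new tag is uniform among the unused tags of $T_o$, whatever $s$ is. A blind learner can thus generate the tags itself and simulate the original learner. ∎

**Lemma 4 (Guessing).** *Let $M_0$ and $\{M_\theta\}_{\theta\in\Theta}$ be templates. Suppose the start and the actions of an episode determine at most two keys, which the episode is said to* try. *Suppose that, under every blind strategy, each public record of an episode that does not try $\theta$ has the same probability in $M_\theta$ and $M_0$. If $\theta^\star$ is uniform, then a blind learner in $M_{\theta^\star}$ tries $\theta^\star$ within $n+1$ episodes with probability at most $2(n+1)/|\Theta|$.*

*Proof.* Fix the learner's random seed and multiply probabilities over episodes. The event that $\theta$ is never tried has the same probability in $M_\theta$ and $M_0$. In $M_0$, at most $2(n+1)$ keys are tried. Average over $\theta$. ∎

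### C.2 Proof of Theorem 1

Let $\mathcal A=\{0,\dots,A-1\}$, and set
$$G=qC\eta\le\frac12,\qquad\lambda=\frac2{C-2}\le1,\qquad\Delta=\frac Gq\Big(1-\frac1q\Big)=\Big(1-\frac1q\Big)C\eta.$$

**Hashes.** For a table $r\in\mathbb Z_q^{[k]\times\mathcal A}$ and a word $u=(u_b,\dots,u_k)$, define
$$\chi_u(r)=\mathbf 1\Big\{\sum_{i=b}^kr_{i,u_i}=0\Big\},\qquad f_u(r,a)=G\,\chi_u(r)\Big(\mathbf 1\{a=1\}-\frac1q\Big).$$
The case $b=k+1$ is the empty word. Let $U_b$ be the law under which rows $b,\dots,k$ are uniform and earlier rows are zero.

Under $U_b$ we have $\chi_\theta=\chi_{\theta_{b:k}}$ for $\theta\in\mathcal A^k$. Two distinct words on $b,\dots,k$ have independent uniform sums, since each uses an entry that the other does not. So for $b\le k$,
$$\mathbb E_{r\sim U_b}\,f_u(r,\chi_\theta(r))=\Delta\,\mathbf 1\{u=\theta_{b:k}\}.\tag{4}$$

**Lower Bound Construction.** The key is $\theta^\star\in\mathcal A^k$. The public part of a state is its layer, together with a table $r$ at layer $j$.

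*Before layer $j$.* The hidden state is *real*, *dead*, or a *shadow* carrying a word that starts at some index $b$. The initial state is real. At a layer $h\le k$:

- a real state stays real under action $\theta_h^\star$ and otherwise becomes dead;
- a dead state stays dead;
- a shadow appends the action to its word.

Nothing changes at layers $k<h<j$.

*At layer $j$.* On entry, the state is converted to a table and a hidden type, which determines a bias $f$.

| State before conversion | Law of $r$ | Bias $f$ |
|---|---|---|
| real | $U_1$ | $f_{\theta^\star}$ |
| dead | $U_1$ | $0$ |
| shadow with word $u_{b:k}$, with probability $1/2$ | $U_1$ | $-\lambda\mathbf 1\{u=\theta^\star_{b:k}\}f_{\theta^\star}$ |
| shadow with word $u_{b:k}$, with probability $1/2$ | $U_b$ | $\lambda f_u$ |

Action $a$ then draws a hidden bit $y\sim\mathrm{Ber}(\frac12+f(r,a))$.

*The reward.* The only reward is paid at layer $H$. In the agnostic version it is $y$. In the realizable version, every converted shadow also carries a hidden flag. The flag is cleared as soon as the last $k$ actions deviate from $\theta^\star$. The reward is $1$ if the flag survives and $y$ otherwise. These $k$ layers come after $j$ because $k\le H-j$.

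*Resets.* For $h\le j$, the law $\nu_h$ puts mass $1/C$ on real and $1/C$ on dead. The remaining mass, $1-2/C=2/(C\lambda)$, goes to a shadow with empty word and $b=\min\{h,k+1\}$. For $h=j$ we then apply the conversion. For $h>j$, the bit $y$ is uniform and there is no flag.

*Policy class.* Let $\Pi_j=\{\chi_\theta:\theta\in\mathcal A^k\}$. Every other $\Pi_h$ consists of the constant rules.

**Coverage.** No shadow is reachable from $d_1$. The real and dead states each have reset mass $1/C$, with the correct law of $r$ at layer $j$. Each reachable state after layer $j$ has reset mass $1/2$. Thus $C_{\rm all}\le C$.

**Completeness.** Fix a continuation in $\Pi$, and let $\chi_\theta$ be its rule at layer $j$. Consider a layer $h\le k$, and let $a_{h:k}$ be the current action followed by the continuation's actions. By (4),
$$Q_h(\text{real},a_h)=\tfrac12+\Delta\,\mathbf 1\{\theta=\theta^\star\}\,\mathbf 1\{a_{h:k}=\theta_{h:k}\}.$$
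The dead state has value $1/2$. If the continuation preserves the flag, every shadow has value $1$. Otherwise, let $u_{b:k}$ be the shadow's word extended by $a_{h:k}$. Then (4) gives
$$
\begin{aligned}
Q_h(\text{shadow},a_h)&=\tfrac12+\tfrac{\lambda\Delta}2\Big(\mathbf 1\{u=\theta_{b:k}\}-\mathbf 1\{u=\theta^\star_{b:k}\}\mathbf 1\{\theta=\theta^\star\}\Big)\\
&=\tfrac12+\tfrac{\lambda\Delta}2\,\mathbf 1\{\theta\ne\theta^\star\}\,\mathbf 1\{u=\theta_{b:k}\}.
\end{aligned}
$$
The constant action $\theta_h$ is greedy in every case.

In the last $k$ layers of the realizable version, the corresponding symbol of $\theta^\star$ is always greedy. At the remaining layers other than $j$, actions have no effect. So all layers except $j$ are complete.

At layer $j$, use the rule $\chi_{\theta^\star}$. It is greedy on real and dead states. It is also greedy on the last row of the table when the word is empty, since it then plays $1$. The only other part of $\nu_j$ is the third row. This has mass $1/(C\lambda)$, and the regret there is at most $\lambda G\chi_{\theta^\star}(r)$. Hence $\eta_j\le G/(Cq)=\eta$.

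**Realizability.** Let $\pi^\star\in\Pi$ play $\theta^\star$ in the first $k$ layers and $\chi_{\theta^\star}$ at layer $j$. Its value is $\frac12+\Delta$. In the realizable version, let it also play $\theta^\star$ in the last $k$ layers.

By the preceding calculation, $\pi^\star$ is then greedy for its own $Q$-function outside layer $j$. At layer $j$ it is greedy on real and dead states, and flagged states have value $1$ under every action. So it is optimal at every state.

**Sample Complexity Lower Bound.** Consider a blind episode from $\nu_h$ with $h\le j$. Let $u$ be its actions on layers $b,\dots,k$, and put $I=\mathbf 1\{u=\theta^\star_{b:k}\}$. The actions before layer $j$ are independent of the hidden state. The table has law
$$\Big(\frac2C+\frac1{C\lambda}\Big)U_1+\frac1{C\lambda}U_b.$$
If the learner answers table $r$ with action $a$, the probability of seeing $r$ and drawing $y=1$ is
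$$\frac{U_1(r)}C\big(1+If_{\theta^\star}(r,a)\big)+\frac{U_1(r)}{C\lambda}\Big(\frac12-\lambda If_{\theta^\star}(r,a)\Big)+\frac{U_b(r)}{C\lambda}\Big(\frac12+\lambda f_u(r,a)\Big).$$
The terms containing $I$ cancel, so the law of $(r,y)$ does not depend on the key. Neither does the law of an episode started after layer $j$.

Say that an episode from $d_1$ tries its first $k$ actions. In the realizable version, say also that any episode started at or before layer $j$ tries its last $k$ actions. Let $M_0$ be the template with an arbitrary fixed key, no flags, and a dead initial state. The hypothesis of Lemma 4 then holds.

From $d_1$, the expected return is $\frac12$ if the first $k$ actions differ from $\theta^\star$. Otherwise it is at most $\frac12+\mathbb E_{U_1}\max_af_{\theta^\star}(r,a)=\frac12+\Delta$. Apply Lemma 3 with $\xi=\Delta A^{-k}$ and $N$ large enough for $A^k$ episodes. Averaging over the key and the masking,
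$$\mathbb E V^{\hat\pi}\le\frac12+\Delta\,\frac{2(n+1)+1}{A^k}\le\frac12+\frac{5n\Delta}{A^k}.$$
Some key and masking therefore give the stated gap. ∎

*Remark.* Here $\mu$ depends on the masking and is accessed by sampling. It can be made one known distribution. Replace each $\nu_h$ by a nearby rational law of full support, and take $|T_{o,s}|$ proportional to $\nu_h(s\mid o)$. The tag is then uniform given $o$. This changes $C$, $\eta$ and the bound by arbitrarily small amounts, and complete layers remain complete.

### C.3 Proof of Theorem 2

Let $\mathcal A=\{\pm1\}$, and set
$$p=\frac1{2mK},\qquad w_i=\frac p4\,9^{\,i-t-1}\quad(1\le i\le t),\qquad\gamma=\frac p4\,9^{-t}.$$

**Encoding and Scoring.** Let $Z_i$ be the set of possible values of $v_i$ in (2). For $i\ge1$, its elements are multiples of $3^{-i}$ with absolute value in $[1/3,1]$. Since $v_i^2=(4+4v_{i-1}+v_{i-1}^2)/9$ and $v_0=0$,
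$$\frac p{16}\,v_t^2=\sum_{i=1}^tw_i(1+v_{i-1}).\tag{5}$$

Divide $[-1,1]$ into intervals of length $3^{-t}$, and let $\tau$ be uniform on their midpoints. For $z\in Z_t$ and $v\in\mathbb R$,
$$\mathbb E\big[\operatorname{sign}(z-\tau)(v-\tau)\big]=zv+\frac{1-z^2}2,\qquad\mathbb E|z-\tau|=\frac{1+z^2}2.\tag{6}$$
Both integrands are affine on each interval, so these identities follow by integrating over $[-1,1]$.

**Lower Bound Construction.** There are $m$ stages. A stage consists of $K$ blocks of $t$ *lock layers*, followed by one *scoring layer*. The key $\theta^\star\in\{\pm1\}^{mKt}$ has one symbol for each lock layer. Any layers after the last stage pay nothing and lead to a sink.

Each layer has the following states:

- four *active* states $(\sigma,\zeta)\in\{\pm1\}^2$;
- $2K$ *stored* states $(c,\zeta)\in[K]\times\{\pm1\}$;
- an absorbing sink with no reward.

On entering a scoring layer, a stored state also receives a fresh $\tau$. Only $\sigma$ and $\zeta$ are hidden. The initial state is active, with $\sigma=1$ and $\zeta$ uniform.

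At step $i$ of block $c$, action $a$ in an active state has these effects.

1. The reward is $w_i(1-\zeta)$.
2. The bit $\sigma$ is kept if $a$ equals the current key symbol. Otherwise it is redrawn uniformly.
3. Independently, $\zeta$ is replaced by a bit $\zeta'$ with mean $a(2+\zeta)/3$.
4. If $i=t$, the state becomes the stored state $(c,\zeta')$ with probability $p$. Otherwise it stays active and $\zeta$ is redrawn uniformly.

A stored state waits without reward until the next scoring layer. There, action $a$ pays $(2+a(\zeta-\tau))/8$ and leads to the sink. Active states pass through scoring layers unchanged, and at the last one they receive the *lock reward* $\gamma(1+\sigma)$. The total reward is at most $2mK\sum_iw_i+\frac12+2\gamma\le1$.

*Resets.* Each $\nu_h$ is uniform on the $2K+5$ states listed above, with $\tau$ drawn as usual. This gives $C_{\rm push}\le2K+5$. The hidden part is uniform given the public part, so equal tag-set sizes give the same $\mu$ in every instance. Counting the $2\cdot3^t$ values of $\tau$ gives property (C).

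*Policy class.* A rule at a scoring layer is indexed by reports $(z^1,\dots,z^K)\in Z_t^K$. It plays $\operatorname{sign}(z^c-\tau)$ on stored states and $+1$ elsewhere. All other layers use constant rules. Thus $|\Pi|\le4^H$.

**Completeness.** Fix a continuation in $\Pi$ and a block. Let $z$ be the continuation's report for this block, and let $a_1,\dots,a_t$ be its actions there.

Let $W_i(\zeta)$ be the expected reward from the rest of this block and from its scoring, given that step $i$ produced the bit $\zeta$. This function is affine in $\zeta$. Write its slope as $\frac p8\,9^{i-t}z_i$. By (6), $z_t=z$. Moreover $W_{i-1}(\zeta)=w_i(1-\zeta)+\mathbb E\,W_i(\zeta')$, which gives
$$z_{i-1}=3a_iz_i-2.$$

We claim that $z_i\in Z_i$ or $|z_i|\ge1$ for every $i\in[t]$. This holds for $i=t$, and we proceed downwards.

- If $z_i=\pm(2+v)/3$ with $v\in Z_{i-1}$, then $z_{i-1}$ is either $v$ or $-4-v\le-3$.
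- If $|z_i|\ge1$, then $|z_{i-1}|\ge3-2=1$.

In particular, $|z_i|\ge1/3$ for every $i\in[t]$.

At an active state at step $i$, compare the action $\operatorname{sign}(z_i)$ with its opposite. In the current block and its scoring, it gains
$$2\cdot\frac{2+\zeta}3\cdot\frac p8\,9^{i-t}|z_i|\ \ge\ \frac p4\,9^{-t}=\gamma.$$
It changes the expected lock reward by at most $\gamma$. It does not affect the rewards of later blocks, because $\zeta$ is redrawn and the storage probability is fixed. So $\operatorname{sign}(z_i)$ is greedy at all four active states. Actions have no effect at the other states. Hence only the $m$ scoring layers can be incomplete.

**Values.** Consider a blind episode from $d_1$ that ignores its rewards, and a block that it enters in an active state. Its observations reveal nothing about $\zeta$. Conditional on its actions in the block, the bit produced by step $i$ therefore has mean $v_i$.

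By (6), the expected score of a stored bit is at most $(2+\mathbb E|v_t-\tau|)/8=(5+v_t^2)/16$, with equality for the report $z=v_t$. By (5), the block yields at most
$$\sum_{i=1}^tw_i(1-v_{i-1})+p\,\frac{5+v_t^2}{16}=2\sum_{i=1}^tw_i+\frac{5p}{16}=:\Phi.$$
This number does not depend on the actions.

Under every policy, the $b$-th block is entered in an active state with probability $(1-p)^{b-1}$. The episode is active at the last scoring layer with probability $\varrho=(1-p)^{mK}\ge1/2$. Put
$$V_0=\Phi\sum_{b=1}^{mK}(1-p)^{b-1}+\varrho\gamma.$$
The policy in $\Pi$ that plays $\theta^\star$ and reports truthfully has value $V_0+\varrho\gamma$. After any wrong symbol, $\sigma$ has mean zero. So the blind episode has expected return at most
$$V_0+\gamma\,\mathbb P[\text{its lock actions spell }\theta^\star].$$

**Sample Complexity Lower Bound.** Let $M_0$ redraw $\sigma$ at every lock layer. Say that an episode from $d_1$ tries the word formed by its lock actions.

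The bit $\sigma$ affects only the lock reward. In a reset episode, and in an episode from $d_1$ that does not try $\theta^\star$, its final value is uniform and independent of the preceding public record. Thus Lemma 4 applies. Using Lemma 3 with $\xi=\gamma/8$ and averaging over the key and the masking,
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac\gamma2-\gamma\,\frac{2(n+1)}{2^{mKt}}-\frac\gamma8\ge\frac\gamma8=\frac{9^{-t}}{64\,mK}.\qquad\blacksquare$$

## Appendix D: Proof of the Main Upper Bound

### D.1 Preliminaries

For $\theta\in\Pi_J$, the functions of Section 5.2 satisfy $V^\theta_{H+1}=0$, $Q_h^\theta=R+PV_{h+1}^\theta$, and
$$V_h^\theta(x)=\begin{cases}Q_h^\theta(x,\theta_h(x))&h\in J,\\ \max_aQ_h^\theta(x,a)&h\notin J.\end{cases}$$
By completeness and backward induction, they are the value functions of some $\pi^\theta\in\Pi$ with $\pi_J^\theta=\theta$. They dominate those of every policy with $\pi_J=\theta$. For $h\notin J$, define
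$$\mathrm{Reg}_h(\pi_h;\theta)=\mathbb E_{\mu_h}\big[V_h^\theta(x)-Q_h^\theta(x,\pi_h(x))\big].$$

**Lemma 5 (Defect and Regret).** *Let $\pi\in\Pi$ have $\pi_J=\theta$. Consider the conditions*

1. *$D_h(\pi)\le\beta$ for all $h\notin J$;*
2. *$\mathrm{Reg}_h(\pi_h;\theta)\le\beta$ for all $h\notin J$.*

*Each implies $V^\theta-V^\pi\le CH\beta$. Each also implies the other with $2CH\beta$ in place of $\beta$.*

*Proof.* Condition on $(x_h,a_h)=(x,a)$ and apply (3) in both directions:
$$
\begin{aligned}
Q_h^\theta(x,a)-Q_h^\pi(x,a)&=\sum_{i>h}\mathbb E^{\pi^\theta}\big[Q_i^\pi(x_i,\pi_i^\theta(x_i))-V_i^\pi(x_i)\big]\\
&=\sum_{i>h}\mathbb E^{\pi}\big[V_i^\theta(x_i)-Q_i^\theta(x_i,\pi_i(x_i))\big].
\end{aligned}
$$
Terms with $i\in J$ vanish, and the law of each $x_i$ is at most $C\mu_i$. In the first sum, the integrand is bounded by the nonnegative function in (1). In the second, it is nonnegative and has mean $\mathrm{Reg}_i$ under $\mu_i$.

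Either condition therefore gives $0\le Q_h^\theta-Q_h^\pi\le CH\beta$ pointwise. The same argument from $d_1$ bounds $V^\theta-V^\pi$. By (1), the pointwise bound gives $|D_h(\pi)-\mathrm{Reg}_h(\pi_h;\theta)|\le CH\beta$, which proves the last claim. ∎

### D.2 Proof of Lemma 1

**One Backup.** View $P$ as an operator from $L^2(\mu_{h+1})$ to the space with squared norm $\sum_a\mathbb E_{\mu_h}g(x,a)^2$. Its singular values $\kappa_i$ satisfy
$$\sum_i\kappa_i^2=\sum_a\mathbb E_{x\sim\mu_h}\sum_{x'}\frac{P(x'\mid x,a)^2}{\mu_{h+1}(x')}\le CA.$$
The image of the unit ball lies within distance $1/4$ of the ellipsoid $E$ whose semi-axes are the $\kappa_i>1/4$.

Take a maximal $1/4$-separated subset of $E$. Within the span of $E$, the open balls of radius $1/8$ around its points are disjoint and lie in $\frac32E$. Comparing volumes, the subset has size at most
$$\prod_{\kappa_i>1/4}12\kappa_i\le e^{18CA}.$$
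Here we used $\ln(12\kappa)\le12\kappa/e\le18\kappa^2$ for $\kappa>1/4$. So $e^{18CA}$ balls of radius $1/2$ cover the image of the unit ball.

Adding $R$ is a translation, and maximizing over actions is $1$-Lipschitz into $L^2(\mu_h)$. Thus the backup $V\mapsto\max_a(R+PV)$ maps any ball into a union of at most $e^{18CA}$ balls of half its radius.

**Iteration.** Let $j\in J$ be preceded by at least $\ell+1$ consecutive layers outside $J$. The functions $V_j^\theta$ take values in $[0,1]$, so they lie in one ball of radius $1/2$. After $\ell$ backups, the functions $V_{j-\ell}^\theta$ lie in at most $e^{18CA\ell}$ balls of diameter $2^{-\ell}$.

Assign each $\theta$ one ball containing $V_{j-\ell}^\theta$, for every such $j$. These assignments define at most $N_{\rm cell}$ cells. For every $(x,a)$, Jensen's inequality and pushforward concentrability give $|Pg(x,a)|\le\sqrt C\,\|g\|_{L^2(\mu)}$. Two members of a cell therefore satisfy
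$$\|Q_{j-\ell-1}^\theta-Q_{j-\ell-1}^{\theta'}\|_\infty\le\sqrt C\,2^{-\ell}\le\alpha.$$

Now fix $h\notin F$. If no layer of $J$ follows $h$, then $Q_h^\theta$ does not depend on $\theta$. Otherwise, let $j$ be the first such layer. Then $h\le j-\ell-1$, and the layers $h,\dots,j-1$ lie outside $J$. Optimal backups do not increase sup-norm distances, so the bound passes to layer $h$. ∎

### D.3 Proof of Theorem 3

Cap the loop at $\lceil N_{\rm cell}\rceil$ iterations. Condition on the event that all PSDP runs and all estimates meet their stated accuracy.

**Bounding the Number of Iterations.** Suppose the loop selects $\theta$ and adds $\rho$ to the list. Lemma 5 gives $\mathrm{Reg}_h(\rho_h;\theta)\le2CH\alpha$ for $h\notin F$. For any $\theta'$ in the same cell, Lemma 1 then gives
$$\mathrm{Reg}_h(\rho_h;\theta')\le2CH\alpha+2\alpha\le4CH\alpha\qquad(h\notin F).$$

Let $\pi'$ equal $\rho$ outside $F$ and $\pi^{\theta'}$ on $F$. Then $\pi'_J=\theta'$, and $\pi'$ has zero regret on $F\setminus J$. By Lemma 5, $D_h(\pi')\le8C^2H^2\alpha$ for all $h\notin J$. Its estimated defects are therefore at most $9C^2H^2\alpha$, so $\theta'$ is certified.

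Each iteration thus certifies a whole cell. The loop ends within $N_{\rm cell}$ iterations, with every $\theta$ certified.

**Performance of the Output.** Let $\pi^\circ$ be best in $\Pi$, and let $\pi$ certify $\theta=\pi_J^\circ$. The true defects of $\pi$ outside $J$ are at most $10C^2H^2\alpha$. Lemma 5 gives
$$V^\pi\ge V^\theta-10C^3H^3\alpha\ge V^{\pi^\circ}-10C^3H^3\alpha.$$
The final selection loses at most $2\alpha$ more. The gap is at most $12C^3H^3\alpha=\varepsilon$.

**Final Sample Complexity Bound.** The defect $D_h(\pi)$ is a maximum of differences between values from $\mu_h$, of policies that equal $\rho$ outside $F\cup\{h\}$. By Lemma 2 and a union bound, the accuracy event has probability at least $1-\delta$ using
$$O\Big(N_{\rm cell}\,H\,A^{|F|+1}\,\alpha^{-2}\log\frac{2N_{\rm cell}H|\Pi|}\delta\Big)$$
episodes. Since $|F|\le m(\ell+1)$ and $\ell=O(\log(2CH/\varepsilon))$, this has the stated form.

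If $J$ is unknown, run the capped algorithm at accuracy $\varepsilon/2$ for each of the at most $H^m$ candidate sets. Then choose among the outputs by Monte Carlo evaluation from $d_1$. The factor $H^m$ is absorbed in the bound. ∎

### D.4 Proof of Corollary 1

**Upper Bound.** Lemma 2 with $F=[H]$ gives $\log n^\star=O(H)$, which suffices when $C>H$. When $C\le H$, apply Theorem 3 with accuracy and failure probability $\varepsilon/2$. This gives $\log n^\star=O(mC\log(1/\varepsilon))$.

**Lower Bound.** Apply Theorem 2 with
$$m'=\min\Big\{m,\Big\lfloor\frac H2\Big\rfloor\Big\},\quad K=\min\Big\{\Big\lfloor\frac{C-5}2\Big\rfloor,\Big\lfloor\frac H{2m'}\Big\rfloor\Big\},\quad t=\min\Big\{\Big\lfloor\frac{\log_9(1/\varepsilon)}2\Big\rfloor,\Big\lfloor\frac H{2m'K}\Big\rfloor\Big\}.$$
For large $H$ these are positive integers with $m'Kt\le H/2$, so the construction fits in the horizon. Its gap is at least $\sqrt\varepsilon/(32H)$, which exceeds $\varepsilon$ for $H>1024$. Hence $n^\star>2^{m'Kt}/16$.

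If any of the three minima equals its second argument, then $m'Kt\ge H/4$. Otherwise $m'Kt=\Omega(mC\log(1/\varepsilon))$. ∎
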